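# On the Number of Acyclicity Equations Needed for Structure Learning with a Bounded Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous methods for learning directed acyclic graphs (DAGs) encode acyclicity by an equation and apply the augmented Lagrangian method (ALM). Ng et al. (2022) showed that the usual equations are regular at no feasible point, and observed empirically that the penalty coefficient diverges. We determine how far this extends to other constraints. For least squares on $d$ variables, the threshold is exactly $d+1$ equations. With at most $d$ continuously differentiable equations, whatever their form, ALM cannot converge with a bounded penalty for almost any data set. With $d+1$ explicit equations, it converges linearly with a bounded penalty near every local minimizer, for every nonsingular covariance matrix. We also construct a smooth acyclicity constraint that is regular at every DAG with a unique topological order. No constraint is regular at any other DAG, and regularity forces exactly $d(d+1)/2$ equations. This construction extends to the nonlinear and confounded cases. Lastly, $\ell_1$ regularization raises the number of equations needed for Lagrange multipliers to $\Theta(d^2)$.

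## 1 Introduction

Score-based structure learning searches for the DAG that best fits the data. Zheng et al. (2018) made this search continuous by showing that a weighted adjacency matrix $W$ is acyclic exactly when
$$h(W)=\operatorname{tr}(e^{W\odot W})-d=0 .$$
Their method, NOTEARS, has since been extended to nonlinear models (Zheng et al., 2020) and to unobserved confounding (Bhattacharya et al., 2021).

These methods use ALM because its classical theory promises convergence with a finite penalty coefficient. Ng et al. (2022) showed that the theory does not apply in any of the three settings, since the gradient of the constraint vanishes at every feasible point. In their experiments, ALM behaves like the quadratic penalty method (QPM): the coefficient keeps growing and the subproblems become ill-conditioned. They also proved that every limit point of QPM is feasible. Their analysis concerns particular scalar functions, whereas ALM and its regularity condition allow any number of equations. This leaves open whether the difficulty comes from those functions or from acyclicity itself.

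**Contributions.** We show that the number of equations decides what is possible.

1. For least squares, every constraint with at most $d$ equations forces the penalty to diverge for almost all data (Theorem 1). An explicit constraint with $d+1$ equations admits a bounded penalty for all nonsingular data (Theorem 2).
2. In the linear, nonlinear and confounded cases, there is a constraint that is regular wherever any constraint can be (Theorem 3). For generic smooth scores, no constraint with fewer equations admits multipliers (Corollary 1).
3. For $\ell_1$-regularized least squares, the existence of multipliers for all data takes $\Theta(d^2)$ equations (Theorem 4).

The constraints of Theorems 2 and 3 keep the feasibility guarantee for QPM.

Several works are closely related. Wei et al. (2020) proved that the Karush–Kuhn–Tucker (KKT) conditions of NOTEARS can hold only at an unconstrained stationary point of the score. Their reformulation, with split variables and $2d^2$ sign constraints, has multipliers, but they show that it too has no regular feasible point. Rey et al. (2026) obtain multipliers by restricting the weights to be nonnegative. Wu et al. (2026) extend the vanishing-gradient result to all nonnegative scalar constraints. They also study vector constraints and show that a sensitivity property of Taylor expansions at the origin takes $\Theta(d^2)$ components, noting that this is not a convergence bound. We borrow their device of appending an exact scalar to other equations, and our lower bounds, like theirs, rest on rank. To our knowledge, neither the threshold $d+1$ nor a regular acyclicity constraint for general $d$ was known.

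**Organization of the paper.** Section 2 gives background. Section 3 treats least squares, Section 4 treats regularity in the three cases, and Section 5 treats $\ell_1$ regularization. Proofs are in the appendix.

## 2 Background

### 2.1 Continuous Constrained Optimization for Structure Learning

Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean or Frobenius norm. An entry $W_{ij}\ne0$ is an edge $i\to j$, and a loop counts as a cycle. The acyclic matrices form the set $\mathcal D=\bigcup_\pi V_\pi\subset\mathbb R^{d\times d}$, where $V_\pi$ is the subspace of matrices whose edges point forward in the node order $\pi$.

**Definition 1.** An *acyclicity constraint with $p$ equations* is a $C^1$ map $H:\mathbb R^{d\times d}\to\mathbb R^p$, chosen independently of the data, with $H^{-1}(0)=\mathcal D$. A feasible point $W$ is *regular* if the Jacobian $J_H(W)$ has rank $p$. It is a *KKT point* of a score $f$ if $\nabla f(W)$ lies in the row space of $J_H(W)$.

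For data $\mathbf X\in\mathbb R^{n\times d}$ with $\Sigma=\mathbf X^\top\mathbf X/n\succ0$, the least squares score is
$$f_\Sigma(W)=\tfrac12\operatorname{tr}\big((I-W)^\top\Sigma(I-W)\big).$$
A statement that holds for Lebesgue-almost every $\Sigma$ holds with probability one when $n\ge d$ and $\mathbf X$ has a density.

For each $\pi$, the $LDL^\top$ factorization writes $\Sigma$ uniquely as
$$\Sigma=M_*^\top\operatorname{Diag}(D)M_*,\qquad M_*=(I-W_*)^{-1},\qquad (W_*,D)\in V_\pi\times(0,\infty)^d. \tag{1}$$
The $D_j$ are the residual variances, and
$$\nabla f_\Sigma(W_*)=-\Sigma(I-W_*)=-M_*^\top\operatorname{Diag}(D). \tag{2}$$
This gradient is orthogonal to every $V_{\pi'}$ that contains $W_*$. By strict convexity, $W_*$ is the unique minimizer on each such subspace. Hence the local minimizers of $f_\Sigma$ on $\mathcal D$ are exactly the matrices $W_*$ in (1), as $\pi$ varies.

### 2.2 Augmented Lagrangian Method

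We use Algorithm 1 of Ng et al. (2022), with parameters $\beta>1$, $\gamma\in(0,1)$, $\rho_1>0$, $\alpha_1$ and $W_0$. Step $k$ computes an approximate stationary point $W_k$ of
$$L(W,\alpha_k;\rho_k)=f(W)+\alpha_k^\top H(W)+\tfrac{\rho_k}2\|H(W)\|^2$$
and then sets
$$\alpha_{k+1}=\alpha_k+\rho_kH(W_k),\qquad \rho_{k+1}=\begin{cases}\beta\rho_k&\text{if }\|H(W_k)\|>\gamma\|H(W_{k-1})\|,\\ \rho_k&\text{otherwise.}\end{cases}$$
A *run* is an infinite sequence of such steps. Its residuals are
$$r_k=\nabla_WL(W_k,\alpha_k;\rho_k)=\nabla f(W_k)+J_H(W_k)^\top\alpha_{k+1}. \tag{3}$$

**Remark 1.** If $\rho_k$ is bounded, it is eventually constant. Then $\|H(W_k)\|=O(\gamma^k)$, so $\alpha_k$ converges. If also $r_k\to0$, then (3) shows that every limit point of $(W_k)$ is a KKT point.

The *standard convergence result* is the following (Nocedal and Wright, 2006, Theorems 17.5 and 17.6). Let $f$ and $H$ be $C^2$, and let $W_*$ be a regular KKT point with multiplier $\alpha_*$. Suppose the Hessian of $f+\alpha_*^\top H$ at $W_*$ is positive definite on $\ker J_H(W_*)$. If $\rho_k$ is large and $\|\alpha_k-\alpha_*\|/\rho_k$ is small, then the subproblem has a unique minimizer $W_k$ in a fixed ball around $W_*$. Both $\|W_k-W_*\|$ and $\|\alpha_{k+1}-\alpha_*\|$ are $O(\|\alpha_k-\alpha_*\|/\rho_k)$.

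## 3 Convergence for the Least Squares Score

### 3.1 At Most $d$ Equations

**Theorem 1.** *Let $H$ be an acyclicity constraint with $p\le d$ equations. For almost every $\Sigma\succ0$, the score $f_\Sigma$ has no KKT point. For such $\Sigma$, every run of ALM that has a limit point and satisfies $r_k\to0$ has $\rho_k\to\infty$.*

Ill-conditioning follows too, whatever rule updates $\alpha$ and $\rho$. Let $W_*$ be a local minimizer, and let $c_0>0$ be the distance from $\nabla f_\Sigma(W_*)$ to the row space of $J_H(W_*)$. Then $\|\nabla_WL(W_*,\alpha;\rho)\|\ge c_0$ for all $\alpha$ and $\rho$. If a subproblem has a stationary point within $\varepsilon$ of $W_*$, its gradient therefore has Lipschitz constant at least $c_0/\varepsilon$ on that ball. Along $V_\pi$, the subproblem equals $f_\Sigma$ and has curvature at most $\lambda_{\max}(\Sigma)$.

### 3.2 A Constraint with $d+1$ Equations

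When all $D_j$ are equal, (2) is a multiple of the gradient of $\log\det(I-W)$. This identity underlies GOLEM (Ng et al., 2020) and the population analysis of Rey et al. (2026). For unequal $D_j$, we need a separate equation for each column of (2), and it must work for all node orders at once.

Let $\widehat W$ be $W$ with its diagonal set to zero. Define
$$M=\sum_{i=0}^{2d-1}\widehat W^i,\qquad R=\sum_{i=0}^{2d-1}(\widehat W\odot\widehat W)^i,\qquad P_{ja}=\frac{R_{ja}}{R_{ja}+R_{aj}}\quad(a\ne j),$$
with $0/0=0$. On a DAG, $P_{ja}$ is the indicator that $j$ is an ancestor of $a$. Put
$$s(W)=\sum_j\sum_{a\ne j}P_{ja}W_{aj}^2,\qquad G_j(W)=W_{jj}+\sum_{a\ne j}P_{ja}M_{ja}W_{aj}+\|M\|^6s(W),$$
and
$$H_{\rm LS}(W)=\big(h(\widehat W),\,G_1(W),\dots,G_d(W)\big).$$
The first two terms of $G_j$ supply column $j$ of (2), and the last supplies curvature. Evaluating $H_{\rm LS}$ takes one matrix exponential and $O(\log d)$ matrix products. We write its multipliers as $\alpha_k=(\mu_k,\nu_k)\in\mathbb R\times\mathbb R^d$.

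**Theorem 2.** *The map $H_{\rm LS}$ is an acyclicity constraint with a locally Lipschitz Jacobian, and $\|H_{\rm LS}\|^2$ has no infeasible stationary point.*

*Let $\Sigma\succ0$, $\sigma=\lambda_{\min}(\Sigma)$ and $\Lambda\ge\lambda_{\max}(\Sigma)$. Let $W_*$ be any local minimizer of $f_\Sigma$ on $\mathcal D$, with residual variances $D$. There is an open ball $U$ centered at $W_*$ such that the following hold for all $\alpha_1$ with $\mu_1\ge0$.*

*(a) For $\mu\ge0$, $\rho\ge2\Lambda$ and $W\in U$,*
$$L(W,(\mu,D);\rho)\ge f_\Sigma(W_*)+\tfrac\sigma8\|W-W_*\|^2 .$$
*In particular, $(\mu,D)$ is a Lagrange multiplier at $W_*$.*

*(b) Suppose $\|r_k\|\le\Lambda\|H_{\rm LS}(W_k)\|$ for all $k$. Step $k\ge2$ does not increase the penalty if $W_{k-1},W_k\in U$ and*
$$\rho_k\ge\frac{168\,\Lambda^2}{\gamma\sigma}.$$
*If the run eventually stays in $U$, then $\rho_k$ is bounded and $\|W_k-W_*\|+\|\nu_k-D\|=O(\gamma^k)$.*

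*(c) For all sufficiently large $\rho_1$, minimizing each subproblem over $\overline U$ gives a run in $U$ with $r_k=0$.*

*(d) If $W_*$ is the unique global minimizer on $\mathcal D$ and each subproblem is minimized globally, then $W_k\to W_*$ for every $\rho_1>0$.*

Thus (b) applies to the runs in (c) and (d). In these runs $\alpha_k$ and $\rho_k$ are bounded, so the gradients of all subproblems share one Lipschitz constant on $U$. The theorem includes sparse minimizers, and its penalty threshold has no explicit dependence on $d$.

Limit points of QPM are stationary points of $\|H\|^2$ (Nocedal and Wright, 2006, Theorem 17.2; Ng et al., 2022, proof of Theorem 3). They are therefore feasible for $H_{\rm LS}$.

**Remark 2.** We follow Ng et al. (2022) in optimizing over all of $\mathbb R^{d\times d}$, but the linear growth of the threshold is not caused by the diagonal. Suppose the diagonal is fixed at zero and $d\ge3$. Then Theorem 1 holds for $p\le d-1$, while the $d$ equations $(h,\,G_1-G_d,\dots,G_{d-1}-G_d)$ make every local minimizer a KKT point. See Appendices A.2 and A.3.

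## 4 Regularity in the Linear, Nonlinear and Confounded Cases

Theorem 2 does not use regularity. We now ask whether regularity itself can be restored. In each setting of Ng et al. (2022), the feasible set is a finite union $V=\bigcup_iV_i$ of distinct linear subspaces with a common codimension $c$.

- **Linear.** Here $V=\mathcal D$ and $c=d(d+1)/2$. If the diagonal is fixed at zero, then $c=d(d-1)/2$.
- **Nonlinear.** In NOTEARS-MLP, the edge $a\to j$ is present when a block $\theta_{aj}\in\mathbb R^t$ of first-layer weights is nonzero. The other weights are unconstrained, so $c=t\,d(d+1)/2$.
- **Confounded.** A bow-free model is a pair $(W,\Omega)$ with $\Omega$ symmetric, $W\in\mathcal D$ and $W\odot\Omega=0$. Each subspace is given by an order and a choice, for every pair of nodes, between the forward edge and the bidirected edge. Hence $c=d^2$.

Definition 1 and Remark 1 apply with $V$ in place of $\mathcal D$. Call a point *simple* if it lies in exactly one $V_i$. In the first two cases, this means that the graph has a unique topological order.

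**Lemma 1.** *If a constraint with $p$ equations is regular at $\theta\in V$, then $\theta$ is simple and $p=c$.*

The bivariate example of Ng et al. (2022, Appendix C) uses the equation $W_{12}W_{21}=0$, which happens to be regular at every simple point. Its obvious extension fails for $d\ge3$. The equations $W_{ij}W_{ji}=0$ miss longer cycles, and Lemma 1 leaves no room to append $h$. An extension nevertheless exists.

**Theorem 3.** *In each case above, there is a $C^\infty$ map $H$ with $c$ components and zero set $V$ that is regular at every simple point. The function $\|H\|^2$ has no infeasible stationary point. In the linear and nonlinear cases, $H$ can be computed with $O(d^2)$ evaluations of $h$ and polynomially many arithmetic operations, square roots, exponentials and comparisons.*

For generic scores, $c$ is also the least number of equations that permits a bounded penalty.

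**Corollary 1.** *Let $f$ be $C^2$ on an open set, and let $f^\xi(\theta)=f(\theta)-\xi^\top\theta$.*

*(a) For any constraint with $p<c$ equations and almost every $\xi$, the score $f^\xi$ has no KKT point.*

*(b) For the constraint of Theorem 3 and almost every $\xi$, the standard convergence result applies at every local minimizer of $f^\xi$ on $V$. In the linear case, it also applies at every local minimizer of $f_\Sigma$, for almost every $\Sigma$.*

Least squares needs fewer equations than a generic score because of (2). Once the minimizer is fixed, the gradient there has only $d$ degrees of freedom.

## 5 With $\ell_1$ Regularization

For $\lambda>0$, call $W\in\mathcal D$ a KKT point of $f_\Sigma+\lambda\|\cdot\|_1$ if $\nabla f_\Sigma(W)+\lambda\,\partial\|W\|_1$ meets the row space of $J_H(W)$. The subdifferential gives this condition some slack. Even so, linearly many equations no longer suffice.

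**Theorem 4.** *Let $\lambda>0$.*

*(a) For every acyclicity constraint with $p<(d^2-1)/8$ equations, there is $\Sigma\succ0$ such that $f_\Sigma+\lambda\|\cdot\|_1$ has a unique global minimizer on $\mathcal D$, and it is not a KKT point.*

*(b) For the $d^2$ equations $\nabla h(W)=0$ and every $\Sigma$, every local minimizer on $\mathcal D$ is a KKT point.*

Part (b) is included to show that the order $d^2$ is correct. It adapts the edge-absence argument of Wei et al. (2020).

## 6 Conclusion

The divergence of the penalty observed by Ng et al. (2022) extends to every continuously differentiable constraint with at most $d$ equations, and it can be avoided with $d+1$. Regularity is attainable too, and in the linear case it takes exactly $d(d+1)/2$ equations.

We have not tested the constructions numerically. The ball in Theorem 2 may be small, the derivatives of $H_{\rm LS}$ may be large, and the map of Theorem 3 uses very flat cutoff functions. None of the results makes the nonconvex subproblems easy to solve globally. For the $\ell_1$-regularized score, we have determined only the order of the threshold, and only for the existence of multipliers.

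## Appendix A: Proofs

A constraint vanishes identically on each subspace $V_i$. Therefore
$$\theta\in V_i\quad\Longrightarrow\quad V_i\subseteq\ker J_H(\theta). \tag{4}$$

### A.1 Proof of Lemma 1

By the implicit function theorem, each vector in $\ker J_H(\theta)$ is the velocity of a curve in $V$ through $\theta$. Near $\theta$, the set $V$ is the union of the subspaces that contain $\theta$, so the kernel lies in this union. A real vector space is not a finite union of proper subspaces, so the kernel lies in a single $V_i$ containing $\theta$.

By (4), the kernel contains every $V_j$ through $\theta$. These subspaces are distinct and have equal dimension, so there is only one. The kernel equals it, and $p=c$. ∎

### A.2 Proof of Theorem 1

Since $p\le d<d(d+1)/2$, Lemma 1 gives $\operatorname{rank}J_H(W)\le p-1<d$ at every $W\in\mathcal D$.

Fix $\pi$. Let $\mathcal N_\pi$ be the set of $(W,D)\in V_\pi\times(0,\infty)^d$ for which $(I-W)^{-\top}\operatorname{Diag}(D)$ lies in the row space of $J_H(W)$. It is the projection of a relatively closed set of triples $(W,D,\alpha)$, so it is $\sigma$-compact and hence measurable.

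For fixed $W$, the linear map $D\mapsto(I-W)^{-\top}\operatorname{Diag}(D)$ has rank $d$. The section of $\mathcal N_\pi$ at $W$ therefore lies in a proper subspace of $\mathbb R^d$. By Fubini's theorem, $\mathcal N_\pi$ is null. The map (1) is smooth between spaces of equal dimension, so the image of $\mathcal N_\pi$ is null too.

Suppose $W\in V_\pi$ is a KKT point of $f_\Sigma$. By (4), $\nabla f_\Sigma(W)\perp V_\pi$, so $W$ is the matrix $W_*$ of (1). By (2), $\Sigma$ lies in the image of $\mathcal N_\pi$. Taking the union over $\pi$ proves the first claim, and Remark 1 gives the second. ∎

*The lower bound in Remark 2.* Now $p\le d-1<d(d-1)/2$, so Lemma 1 bounds the rank by $d-2$. For almost every $W\in V_\pi$, all forward entries are nonzero. Then every column of $(I-W)^{-\top}$, except that of the last node, has a nonzero off-diagonal entry. So the map from $D$ to the off-diagonal part of (2) has rank $d-1$, and the same proof applies.

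### A.3 Proof of Theorem 2

Write $f=f_\Sigma$, $f_*=f(W_*)$, $H=H_{\rm LS}$, $\hat h(W)=h(\widehat W)$, $\Delta=W-W_*$ and $x=\|\Delta\|$. The $O(\cdot)$ terms refer to $x\to0$, with constants depending on $\Sigma$ and $W_*$.

**Step 1: smoothness and zero set.** Fix $a\ne j$. Consider the walks from $j$ to $a$ of length at most $2d-1$ in the complete loopless digraph, and let $u(W)$ list their products of weights. Define $v(W)$ likewise from $a$ to $j$, and put $z=(u,v)$. Then:

- $P_{ja}=\|u\|^2/\|z\|^2$;
- $M_{ja}$ is the sum of the entries of $u$;
- $W_{aj}$ is an entry of $v$.

So $P_{ja}M_{ja}W_{aj}$ and $P_{ja}W_{aj}^2$ have the form $\Phi(z(W))$, where $\Phi$ is homogeneous of degree two and smooth away from the origin. Such a $\Phi$ is $C^1$ with $\nabla\Phi(0)=0$. Its gradient is Lipschitz because its Hessian is bounded away from the origin. Thus $G_j-W_{jj}$ is a finite sum of terms
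$$\psi(W)=q(W)\,\Phi(z(W))$$
with $q$ and $z$ polynomial. Hence $J_H$ is locally Lipschitz.

Each such term satisfies the trapezoid rule
$$\psi(W)-\psi(W_*)=\tfrac12\langle\nabla\psi(W)+\nabla\psi(W_*),\Delta\rangle+O(x^3). \tag{5}$$
If $z(W_*)\ne0$, this holds because $\psi$ is smooth near $W_*$. If $z(W_*)=0$, then $\psi$ and $\nabla\psi$ vanish at $W_*$, and $J_z(W)\Delta=z(W)+O(x^2)$. Euler's identity for $\Phi$ then gives $\langle\nabla\psi(W),\Delta\rangle=2\psi(W)+O(x^3)$, which is (5).

If $\widehat W$ is acyclic, then $P_{ja}W_{aj}=0$ for all $a\ne j$, so $G_j=W_{jj}$. Hence $H^{-1}(0)=\mathcal D$.

The functions $\hat h$ and $G_j-W_{jj}$ do not depend on the diagonal, so $\partial\|H\|^2/\partial W_{jj}=2G_j$. At a stationary point of $\|H\|^2$ we therefore have $G=0$, and then $\hat h\nabla\hat h=0$. The function $\hat h$ is a series of nonnegative monomials of degree at least two, so $\langle\nabla\hat h,W\rangle\ge2\hat h$. Thus $\hat h=0$, and the point is feasible.

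**Step 2: expansion at $W_*$.** Let $Y=M_*\Delta$, with rows $Y_j$. Since $M_*(I-W)=I-Y$, equation (1) gives
$$f(W)-f_*=\sum_jD_j\big(\tfrac12\|Y_j\|^2-Y_{jj}\big). \tag{6}$$

Define $B_{aj}=P_{ja}W_{aj}$ for $a\ne j$, and $B_{jj}=0$. Then $G_j=W_{jj}+(MB)_{jj}+\|M\|^6s$.

Suppose $W_*$ has a path from $j$ to $a\ne j$. Then $u(W_*)\ne0$ and $v(W_*)=0$, so
$$P_{aj}=1-P_{ja}=O(x^2),\qquad W_{aj}=\Delta_{aj}.$$
This has two consequences. First, each term $P_{ja}W_{aj}^2$ of $s$ is $O(x^2)$: the first factor is $O(x^2)$ if $a\to j$ is an edge of $W_*$, and otherwise the second is. Since $0\le P_{ja}\le1$,
$$\|B\|^2\le s=O(x^2).$$
Second, $(M_*)_{ja}\ne0$ requires a path from $j$ to $a$, and $(M_*)_{jj}=1$. So
$$W_{jj}+(M_*B)_{jj}=Y_{jj}+O(x^3).$$

Since $W_*^d=0$ and the sum defining $M$ runs to $2d-1$, we have $M=M_*+M_*\widehat\Delta M_*+O(x^2)$. With $\kappa=\|M_*\|$, it follows that
$$G_j=Y_{jj}+(M_*\widehat\Delta M_*B)_{jj}+\kappa^6s+O(x^3). \tag{7}$$
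Put $\ell=f+D^\top G$. By (6) and (7),
$$\ell(W)-f_*=\sum_jD_j\Big(\tfrac12\|Y_j\|^2+(M_*\widehat\Delta M_*B)_{jj}+\kappa^6s\Big)+O(x^3). \tag{8}$$
The right side is $O(x^2)$, so $\nabla\ell(W_*)=0$.

This also proves the upper bound in Remark 2. On zero-diagonal matrices, (7) gives $\nabla G_j(W_*)=0$ for any sink $j$ of $W_*$. So the gradients of the differences $G_j-G_d$ span the same space as those of all the $G_j$.

**Step 3: curvature.** Let $\delta=(W_{jj})_j$. Row $j$ of $M_*\widehat\Delta$ has norm at most $\|Y_j\|+\kappa\|\delta\|$, and $\|M_*B\|\le\kappa\sqrt s$. The definition of $G$ gives $\|\delta\|\le\|G\|+\kappa\sqrt s+O(x^2)$. Therefore
$$\begin{aligned}|(M_*\widehat\Delta M_*B)_{jj}|&\le\kappa\sqrt s\,\|Y_j\|+\kappa^2\sqrt s\,\|G\|+\kappa^3s+O(x^3)\\&\le\tfrac14\|Y_j\|^2+\tfrac1d\|G\|^2+\big(\kappa^2+\tfrac d4\kappa^4+\kappa^3\big)s+O(x^3).\end{aligned}$$
The matrix $M_*$ has unit diagonal, so $\kappa^2\ge d\ge2$. The coefficient of $s$ is therefore at most $(\frac14+\frac14+\frac12)\kappa^6=\kappa^6$. Moreover,
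$$\sum_jD_j\|Y_j\|^2=\operatorname{tr}(\Delta^\top\Sigma\Delta)\ge\sigma x^2,\qquad\sum_jD_j=2f_*\le2f(0)\le d\Lambda .$$
So (8) gives $\ell-f_*\ge\frac\sigma4x^2-\Lambda\|G\|^2-O(x^3)$.

The rule (5) holds for $\ell$ by linearity, so $\langle\nabla\ell(W),\Delta\rangle=2(\ell-f_*)+O(x^3)$. Near $W_*$ we conclude that
$$\ell-f_*\ge\tfrac\sigma8x^2-\Lambda\|G\|^2,\qquad\langle\nabla\ell,\Delta\rangle\ge\tfrac\sigma4x^2-2\Lambda\|G\|^2. \tag{9}$$

We also have, near $W_*$,
$$\langle\nabla\hat h(W),\Delta\rangle\ge0. \tag{10}$$
Indeed, $\hat h$ is a positive combination of monomials $\omega=\prod_iW_{e_i}^2$, one for each closed walk $(e_i)$. If $\omega(W)=0$, its gradient vanishes. Otherwise its derivative along $\Delta$ is $2\omega\sum_i\Delta_{e_i}/W_{e_i}$. A step that is not an edge of $W_*$ contributes $1$ to this sum. A step that is an edge of $W_*$ contributes at least $-1/d$ once $x$ is small, uniformly over walks. Since $W_*$ is acyclic, the closed walk has a step of the first kind, and each such step is followed by at most $d-1$ consecutive steps of the second kind. So the sum is positive.

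By Step 1, both $\|J_G(W)\Delta-G(W)\|$ and $\hat h(W)$ are $O(x^2)$. Choose $U$, of radius $\varepsilon$, so that (9), (10) and
$$\|J_G(W)\Delta-G(W)\|\le\frac{\sigma x}{8\Lambda},\qquad\hat h(W)\le\frac{\sigma x}{82\Lambda} \tag{11}$$
hold on $\overline U$. The first inequality in (9) proves (a).

**Step 4: proof of (b).** We first bound the primal and dual errors by the constraint violation. This is the usual approach to ALM without constraint qualifications (Fernández and Solodov, 2012), and we derive the bound directly.

Since $\hat h\ge0$, we have $\mu_k\ge0$ for all $k$. The diagonal entries of (3) read
$$\nu_{k+1}=\operatorname{diag}\big(\Sigma(I-W_k)+r_k\big). \tag{12}$$
By (2), $D=\operatorname{diag}(\Sigma(I-W_*))$. Hence
$$\|\nu_{k+1}-D\|\le\Lambda\|W_k-W_*\|+\|r_k\|. \tag{13}$$

Let $W_k\in U$, and write $x=\|W_k-W_*\|$ and $y=y_k=\|H(W_k)\|$. Equation (3) can be written as
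$$r_k=\nabla\ell(W_k)+J_G(W_k)^\top(\nu_{k+1}-D)+\mu_{k+1}\nabla\hat h(W_k).$$
Take the inner product with $W_k-W_*$. Using (9)–(11), (13) and $\|r_k\|\le\Lambda y$, we get
$$\tfrac\sigma4x^2-2\Lambda y^2\le\Lambda xy+\Lambda(x+y)\Big(y+\frac{\sigma x}{8\Lambda}\Big).$$
Since $\sigma\le\Lambda$, this gives $\sigma x^2\le24\Lambda y^2+17\Lambda xy$. If $x>y$, it follows that $x\le41\Lambda y/\sigma$. If $x\le y$, the same bound is trivial. Together with (13) and (11), this yields
$$\|W_k-W_*\|\le\frac{41\Lambda}\sigma y_k,\qquad\|\nu_{k+1}-D\|\le\frac{42\Lambda^2}\sigma y_k,\qquad\|G(W_k)\|\ge\frac{y_k}2. \tag{14}$$

If $k\ge2$ and $W_{k-1}\in U$ as well, then
$$\tfrac12\rho_ky_k\le\rho_k\|G(W_k)\|=\|\nu_{k+1}-\nu_k\|\le\frac{42\Lambda^2}\sigma(y_k+y_{k-1}).$$
An increase of the penalty requires $y_k>\gamma y_{k-1}$. In that case $y_k+y_{k-1}<2y_k/\gamma$, so $\rho_k<168\Lambda^2/(\gamma\sigma)$.

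A run that eventually stays in $U$ therefore has bounded $\rho_k$. Remark 1 and (14) give the rate.

**Step 5: proof of (c).** For $\rho\ge4\Lambda$, $\mu\ge0$ and $W\in\overline U$, inequality (9) gives
$$L(W,(\mu,\nu);\rho)-f_*\ge\tfrac\sigma8x^2+(\nu-D)^\top G+\tfrac\rho4\|G\|^2\ge\tfrac\sigma8x^2-\frac{\|\nu-D\|^2}\rho .$$
Since $L=f_*$ at $W_*$, any minimizer over $\overline U$ has $x^2\le8\|\nu-D\|^2/(\sigma\rho)$. Take
$$\rho_1>\frac8\sigma\max\Big\{\Lambda^2,\frac{\|\nu_1-D\|^2}{\varepsilon^2}\Big\}.$$
Then $W_1\in U$, so $r_1=0$, and (13) gives $\|\nu_2-D\|\le\Lambda\varepsilon$. The claim follows by induction.

**Step 6: proof of (d).** Each subproblem has a global minimizer, because $L\ge f-\|\alpha_k\|^2/(2\rho_k)$ and $f$ is coercive. Comparing $W_k$ with $W_*$ and using $\mu_k\hat h\ge0$ gives
$$f(W_k)+\frac{\rho_k}2\hat h(W_k)^2+\frac{\|\nu_{k+1}\|^2-\|\nu_k\|^2}{2\rho_k}\le f_*. \tag{15}$$
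By (12) with $r_k=0$, we have $\|\nu_{k+1}\|^2\le2\Lambda f(W_k)$. If $\|\nu_{k+1}\|>\|\nu_k\|$, then (15) gives $f(W_k)\le f_*$. So for all $k$,
$$\|\nu_k\|\le A:=\max\{\|\nu_1\|,\sqrt{2\Lambda f_*}\}.$$
By (15), the sequences $W_k$ and $\rho_k\hat h(W_k)^2$ are bounded. Also $\rho_k\|G(W_k)\|\le2A$. Hence $H(W_k)\to0$ if $\rho_k\to\infty$. If $\rho_k$ is bounded, the same holds by Remark 1.

The comparison with $W_*$ also gives $f(W_k)\le f_*+A\|G(W_k)\|$. Every limit point is therefore a global minimizer on $\mathcal D$, and $W_k\to W_*$. ∎

### A.4 Proof of Theorem 3

The construction enlarges the pieces of $V$ by one dimension so that they meet only inside $V$, and then glues their equations. Let $\eta(x)=e^{-1/x}$ for $x>0$, and $\eta(x)=0$ otherwise.

**Lemma 2.** *For $j$ in a finite set, let $F_j:\mathbb R^m\to\mathbb R^{p-1}$, $\varphi_j:\mathbb R^m\to\mathbb R$ and $N_j:\mathbb R^m\to[0,\infty)$ be $C^\infty$, with $F_j^{-1}(0)=N_j^{-1}(0)=Z_j$. Put $V=\bigcup_j(Z_j\cap\varphi_j^{-1}(0))$, and suppose $Z_i\cap Z_j\subseteq V$ for $i\ne j$. Define*
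$$\chi_j=\prod_{i\ne j}\eta(N_i-N_j),\qquad\Gamma=\Big(\sum_j\chi_jF_j,\ \ \sum_j\chi_j\varphi_j+\prod_jN_j\Big).$$
*Then $\Gamma^{-1}(0)=V$. At a point of $V$ that lies in exactly one $Z_j$, the Jacobian of $\Gamma$ is a positive multiple of that of $(F_j,\varphi_j)$.*

*Proof.* We have $\chi_j>0$ exactly when $N_j$ is strictly smaller than all the other $N_i$. So at most one $\chi_j$ is nonzero at any point. There are three cases.

- The point lies in no $Z_j$, and so is outside $V$. If some $\chi_j>0$, the first block of $\Gamma$ is nonzero. Otherwise the last component is positive.
- It lies in exactly one $Z_j$. Then $\Gamma=(0,\chi_j\varphi_j)$ with $\chi_j>0$, which vanishes exactly when the point is in $V$.
- It lies in two or more, and so is in $V$. Then all $\chi_j$ vanish, as does $\prod_jN_j$. Hence $\Gamma=0$.

Near a point of $V$ in the second case, only $\chi_j$ is nonzero. At that point $(F_j,\varphi_j)=0$, and the nonnegative function $\prod_iN_i$ vanishes and so has zero gradient. This gives the claim about the Jacobian. ∎

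**Linear and nonlinear cases.** Take $t=1$ in the linear case. For a nonempty set $S$ of nodes, let $\theta_S$ collect the off-diagonal blocks within $S$. Let $h_S(\theta_S)\ge0$ be the NOTEARS function of the $|S|\times|S|$ matrix of their norms. It is smooth because it depends only on the squared norms.

*Claim.* For every $q\ge2$, there is a $C^\infty$ map $\Gamma_{S,q}(\theta_S,z)$, with $z\in\mathbb R^q$ and $t\binom{|S|}2+q$ components, whose zero set is $\{\theta_S\text{ acyclic},\ z=0\}$. It is regular at each zero where $\theta_S$ has a unique topological order.

We use induction on $|S|$. For $|S|=1$, take $\Gamma_{S,q}=z$. For $|S|\ge2$ and $j\in S$, put
$$z^{(j)}=\big(z_2-jz_1,\ z_3,\dots,z_q,\ (\theta_{aj})_{a\in S\setminus j}\big)\in\mathbb R^{q'},\qquad q'=q-1+t(|S|-1)\ge2 .$$
Apply Lemma 2 with
$$F_j=\Gamma_{S\setminus j,q'}(\theta_{S\setminus j},z^{(j)}),\qquad\varphi_j=z_1,\qquad N_j=h_{S\setminus j}(\theta_{S\setminus j})+\|z^{(j)}\|^2 .$$
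The number of components is $t\binom{|S|-1}2+q'+1=t\binom{|S|}2+q$.

A point lies in $Z_j\cap\varphi_j^{-1}(0)$ exactly when $z=0$, node $j$ is a source, and the graph on $S\setminus j$ is acyclic. The union over $j$ is the required zero set. On $Z_i\cap Z_j$ we have $iz_1=z_2=jz_1$, so $z_1=0$, and the hypothesis of Lemma 2 holds.

If the topological order is unique, there is a unique source $j$, so the point lies only in $Z_j$. The order on $S\setminus j$ is unique too. The linear map $(\theta_S,z)\mapsto(\theta_{S\setminus j},z^{(j)},z_1)$ is surjective, so $(F_j,\varphi_j)$ is regular there by induction. This proves the claim.

Now let $S$ be the set of all nodes, and let $z\in\mathbb R^{td}$ collect the diagonal blocks. This gives a map $\Gamma$ with the required zero set and regularity. To evaluate it, compute the $N_j$ and recurse only on the strict minimizer, if there is one. This uses $O(d^2)$ evaluations of $h$.

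**Linear case with zero diagonal.** For $d=2$, take $W_{12}W_{21}$. For $d\ge3$ and each pair $e=\{i,j\}$, let $S$ be its complement and put $z^e=(W_{ai},W_{aj})_{a\in S}$. Apply Lemma 2 with
$$F_e=\Gamma_{S,2(d-2)}(W_S,z^e),\qquad\varphi_e=W_{ij}W_{ji},\qquad N_e=h_S(W_S)+\|z^e\|^2 .$$
There are $\binom{d-2}2+2(d-2)+1=\binom d2$ components.

On $Z_e$, no edge enters $e$ from $S$, and $S$ is acyclic. So the only possible cycle is the two-cycle on $e$. Hence both $Z_e\cap\varphi_e^{-1}(0)$ and $Z_e\cap Z_{e'}$, for $e'\ne e$, consist of DAGs. A DAG lies in $Z_e$ exactly when $e$ consists of the first two nodes of one of its topological orders. So the zero set is the set of all DAGs.

If the order is unique, then $e$ is unique and its two nodes are adjacent, so $\nabla\varphi_e\ne0$. The map $F_e$ is regular there and does not involve $W_{ij}$ or $W_{ji}$. Thus $(F_e,\varphi_e)$ is regular.

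**Confounded case.** Write the parameters as $(x,z)$, with $z=(W_{11},W_{22})$. The distinct subspaces have the form $V_j=\{A_jx=0,\ z=0\}$, $j=1,2,\dots$, where $A_j$ has $c-2$ independent rows. Apply Lemma 2 with
$$F_j=(A_jx,\ z_2-jz_1),\qquad\varphi_j=z_1,\qquad N_j=\|F_j\|^2 .$$
As before, $z=0$ on $Z_i\cap Z_j$. A simple point lies in exactly one $Z_j$, and $(F_j,\varphi_j)$ is linear of rank $c$.

**Removing infeasible stationary points.** In each case, set $H(0)=0$ and
$$H(\theta)=\eta(\|\theta\|^2)\,\Gamma(\theta/\|\theta\|)\qquad(\theta\ne0).$$
This map is $C^\infty$, because each derivative of $\Gamma(\theta/\|\theta\|)$ grows at most polynomially in $1/\|\theta\|$. Its zero set is $V$, because $V$ is a cone.

A simple point $\theta$ is nonzero, and $\theta/\|\theta\|$ is simple too. By (4), $J_\Gamma(\theta/\|\theta\|)\theta=0$. So $J_H(\theta)$ is a positive multiple of $J_\Gamma(\theta/\|\theta\|)$, and $H$ is regular at $\theta$. Outside $V$, the radial derivative of $\|H\|^2$ is positive. ∎

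### A.5 Proof of Corollary 1

Let $O\subseteq\mathbb R^m$ be the domain of $f$. Define
$$\Psi_i:(V_i\cap O)\times V_i^\perp\to\mathbb R^m,\qquad\Psi_i(\theta,g)=\nabla f(\theta)-g .$$
This is a $C^1$ map between spaces of equal dimension, so it sends null sets to null sets. If $\theta\in V_i$ is a KKT point or a local minimizer of $f^\xi$ on $V$, then $g=\nabla f^\xi(\theta)$ lies in $V_i^\perp$, and $\xi=\Psi_i(\theta,g)$.

(a) At a KKT point, $g$ lies in the row space of $J_H(\theta)$. This is a proper subspace of $V_i^\perp$ because $p<c$. As in A.2, such pairs $(\theta,g)$ form a null set, and so do the corresponding $\xi$.

(b) The pairs with $\theta$ not simple form a null set. The derivative of $\Psi_i$ is singular exactly when the Hessian of $f|_{V_i}$ is singular, and the corresponding values $\xi$ form a null set by Sard's theorem. So for almost every $\xi$, every local minimizer $\theta\in V_i$ is simple, and the Hessian of $f|_{V_i}$ is positive definite there.

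By Theorem 3, $\theta$ is regular with $\ker J_H(\theta)=V_i$, so it has a multiplier. Since $H$ vanishes on $V_i$, the Lagrangian equals $f^\xi$ there. The second-order condition follows.

For least squares, (1) shows that for almost every $\Sigma$, all forward entries of every $W_*$ are nonzero. So every local minimizer is simple. The Hessian of $f_\Sigma$ is positive definite, and the same argument applies. ∎

### A.6 Proof of Theorem 4

(a) Let $q=\lfloor d/2\rfloor$, so that $p<q(q+1)/2$. Use two groups of $q$ nodes. If $d$ is odd, leave one node isolated and pad the block matrices below with zeros. Let $E$ be the $q\times q$ all-ones matrix and $Q=(q+1)I+E$, so that $QE=(2q+1)E$. Put
$$W_*=\begin{pmatrix}0&Q\\0&0\end{pmatrix},\qquad M_*=(I-W_*)^{-1}=I+W_* .$$

Let $\mathcal R$ be the projection of the row space of $J_H(W_*)$ onto the lower-left block. Since $\dim\mathcal R<q(q+1)/2$, there is a symmetric matrix $T$ with $QT\perp\mathcal R$ and $\max_{ij}|T_{ij}|=1$. For large $\tau$, the two matrices
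$$\Sigma_\pm=M_*^\top\left[\tau I+\lambda\begin{pmatrix}\pm T&E\\E&-(2q+1)E\end{pmatrix}\right]M_*$$
are positive definite, and
$$-\nabla f_{\Sigma_\pm}(W_*)=\tau M_*^\top+\lambda\begin{pmatrix}\pm T&E\\E\pm QT&0\end{pmatrix}. \tag{16}$$

We first show that $W_*$ is the unique global minimizer for both signs. The matrix (16) satisfies the $\ell_1$ optimality condition at every off-diagonal entry outside the lower-left block. All entries of $Q$ are positive, so any $V_\pi$ containing $W_*$ uses only such entries. Hence $W_*$ uniquely minimizes the regularized score on each of these subspaces.

For the other subspaces we use equal-variance identifiability: if $W_*\in\mathcal D$ and $\Sigma_0=M_*^\top M_*$, then $W_*$ is the unique minimizer of $f_{\Sigma_0}$ on $\mathcal D$ (Loh and Bühlmann, 2014). So $\min_{V_\pi}f_{\Sigma_0}>f_{\Sigma_0}(W_*)$ whenever $W_*\notin V_\pi$. These minima are continuous in the covariance matrix. As $\tau\to\infty$, we have $\Sigma_\pm/\tau\to\Sigma_0$ and $\lambda\|W_*\|_1/\tau\to0$. Thus, for large $\tau$, $W_*$ is the unique global minimizer of both regularized scores.

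Suppose $W_*$ were a KKT point for both. Subtracting the lower-left blocks of the two conditions and dividing by $2\lambda$ gives
$$QT\in\mathcal R+[-1,1]^{q\times q}.$$
So the distance from $QT$ to $\mathcal R$ is at most $q$. But $QT\perp\mathcal R$, so this distance equals $\|QT\|\ge(q+1)\|T\|\ge q+1$. This is a contradiction, so one of $\Sigma_\pm$ has the required property.

(b) The map $\nabla h$ vanishes exactly on $\mathcal D$ (Ng et al., 2022, Theorem 2). Its $(a,j)$ entry is $2W_{aj}K_{ja}$, where $K=e^{W\odot W}$.

At a DAG, the differential of this entry is $2K_{ja}\,dW_{aj}$. Indeed, if $W_{aj}\ne0$, then the nonnegative function $K_{ja}$ vanishes at $W$, and so does its differential. The row space is therefore spanned by the coordinates $(a,j)$ for which $a=j$ or there is a path from $j$ to $a$.

Any other coordinate can be varied alone without leaving $\mathcal D$. At a local minimizer, the $\ell_1$ optimality condition therefore holds in each of these other coordinates. This is the KKT condition. ∎
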